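# Extreme eigenvalues of random triangulation weights for spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the binary weight matrix of the Delaunay triangulation of a unit-intensity Poisson process on the whole space, restricted to a cubic window of volume $n$. Let $L=\log n/\log\log n$. In the plane, the extreme eigenvalues are equivalent in probability to $\pm\sqrt L$. This exceeds the square root of the maximal degree by a factor $\sqrt2$. In dimension three they are equivalent to $L/4$ and $-L/8$. We also obtain the eigenvalues of rank $n^\alpha$, $0\le\alpha<1$, at both ends of the spectrum. The results give the asymptotic parameter range of the Conditional Auto-Regressive (CAR) model with these weights. In the plane, the largest mean degree of the neighbours of a site, which was expected to be bounded in work on the spatial LASSO, is equivalent to $L/3$. When the triangulation is built only from $n$ uniform points in the window, we prove the lower bounds on these magnitudes, but not the upper bounds.

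*Keywords:* Delaunay triangulation, Weight matrix, Extreme eigenvalues, Spatial Statistics

## 1. Introduction

Autoregressive models on an irregular lattice start from a neighbourhood graph, and for point locations the Delaunay triangulation is a standard choice. The extreme eigenvalues of the weight matrix determine the allowed values of the dependence parameter and the conditioning of the covariance matrix. They enter in this way the sign consistency theorem of Gonella, Bourel and Bel [1] for the whitened LASSO.

These authors check their hypotheses through row sums. This leads them to the maximum, over all sites, of the mean number of further neighbours of a neighbour. It increases slowly in their simulations, and they expect it to be bounded. We ask how this ratio really grows, and where the spectrum of the underlying binary matrix really ends.

The closest results concern the maximal degree $\Delta$ of the Poisson–Delaunay graph: [2] give its order and [3] an equivalent. The spectral radius lies between $\sqrt\Delta$ and $\Delta$, and in the plane [4] improve the upper bound to $\sqrt{8\Delta}+O(1)$. To our knowledge nothing sharper was available, so that even the order was unknown in dimension three. Spectra of Delaunay graphs and of planar weight matrices are studied numerically in [5] and [6]. For Erdős–Rényi graphs of bounded mean degree, [7] show that the largest eigenvalue is equivalent to $\sqrt\Delta$, the value for a single star.

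We show that this rule fails for triangulations. In the plane the extremes are attained by two sites sharing about $\Delta$ neighbours. This is essentially the graph that Boots and Royle [8] conjectured to maximize the spectral radius among planar graphs, as proved for large orders in [9]. In dimension three they are attained by almost complete and complete bipartite subgraphs. The main difficulty is to prove that no other dense configuration does better at the same probability.

Section 2 states the results and their consequences for autoregressive models. Section 3 proves the lower bounds, and section 4 is a discussion. The upper bounds are proved in the supplementary material that follows it.

## 2. Binary weights on a random triangulation

Let $\eta$ be a Poisson process of intensity 1 in $\mathbb R^d$, $d\in\{2,3\}$, whose points we call sites. Two sites are Delaunay neighbours, written $x\sim y$, if some closed ball contains them and no other site. The ball can be chosen with $x$ and $y$ on its boundary. We denote by $\mathscr N(x)$ the set of neighbours of $x$.

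Let $Q_n$ be the centred cube of volume $n$, let $V_n=\eta\cap Q_n$, and let $B_n=(\mathbb 1_{x\sim y})_{x,y\in V_n}$. Its $j$th largest and $j$th smallest eigenvalues are $\lambda_j^+$ and $\lambda_j^-$. We set
$$L=\frac{\log n}{\log\log n},\qquad \Delta_n=\max_{x\in V_n}|\mathscr N(x)|,\qquad R_n=\max_{x\in V_n}\frac1{|\mathscr N(x)|}\sum_{y\sim x}\big(|\mathscr N(y)|-1\big).$$
The last quantity is the ratio $\max_i|\mathscr N_2'(i)|/|\mathscr N(i)|$ of [1]. Note that $L^L=n^{1+o(1)}$. By [3, Theorem 3],
$$\Delta_n/L\to(d-1)/2\quad\text{in probability.}\tag{1}$$

In the following, $j=j_n$ is a sequence of positive integers with $\log j/\log n\to\alpha\in[0,1)$. The extreme eigenvalues correspond to $j=1$ and $\alpha=0$.

**Theorem 1** (Planar case). *If $d=2$ then, in probability,*
$$\frac{\lambda_j^+}{\sqrt L}\to\sqrt{1-\alpha},\qquad \frac{\lambda_j^-}{\sqrt L}\to-\sqrt{1-\alpha},\qquad \frac{R_n}{L}\to\frac13 .$$

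**Theorem 2** (Three-dimensional case). *If $d=3$ then, in probability,*
$$\frac{\lambda_j^+}{L}\to\frac{1-\alpha}4,\qquad \frac{\lambda_j^-}{L}\to-\frac{1-\alpha}8 .$$

**Proposition 3.** *The lower bounds on $\lambda_j^+$, $-\lambda_j^-$ and $R_n$ in Theorems 1 and 2 also hold for the Delaunay graph of $n$ independent uniform points in $Q_n$. In particular, in a square, $R_n\to\infty$ in probability.*

### 2.1. CAR and SAR case

With weights $B_n$, the CAR and Simultaneous Auto-Regressive (SAR) precision matrices are
$$\Sigma_{\rm CAR}^{-1}=\sigma^{-2}(Id-\theta B_n),\qquad \Sigma_{\rm SAR}^{-1}=\sigma^{-2}(Id-\theta B_n)^2 .$$
The first is positive definite exactly when $1/\lambda_1^-<\theta<1/\lambda_1^+$. Table 1 compares this range with the sufficient condition $|\theta|\Delta_n<1$ given by row sums.

| $d$ | $\lambda_1^+$ | $\lambda_1^-$ | Exact CAR range | Row-sum range |
|---|---|---|---|---|
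| 2 | $\sqrt{2\Delta_n}$ | $-\sqrt{2\Delta_n}$ | $(-L^{-1/2},\,L^{-1/2})$ | $(-2/L,\,2/L)$ |
| 3 | $\Delta_n/4$ | $-\Delta_n/8$ | $(-8/L,\,4/L)$ | $(-1/L,\,1/L)$ |

Table 1: First-order equivalents in probability.

Take $\theta=\vartheta/\sqrt L$ with fixed $\vartheta\in(-1,1)$ if $d=2$, or $\theta=\vartheta/L$ with fixed $\vartheta\in(-8,4)$ if $d=3$. With high probability (w.h.p.), the spectra of both precision matrices then lie in a fixed compact subset of $(0,\infty)$. These are conditions 8 and 9 of [1, Theorem 1]. If $\vartheta$ lies outside the closed interval, w.h.p. the CAR model does not exist.

The growth of $R_n$ does no harm to the normalized weights $w_{xy}=\mathbb 1_{x\sim y}/\max(|\mathscr N(x)|,|\mathscr N(y)|)$ used in [1]. There the ratio only serves to bound the row sums of $W^2$. These are at most 1 on any graph, because those of $W$ are.

## 3. Lower bounds: three extreme configurations

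Let $r=C_0(\log n)^{1/d}$, and let $\mathcal E_n$ be the event that every ball of diameter $r$ in $3Q_n$ contains at least three sites. A union bound over a grid of mesh $r/(2d)$ gives $P(\mathcal E_n)\ge1-1/n$ for $C_0$ large. On $\mathcal E_n$, a ball defining an edge at a site of $2Q_n$ has diameter less than $r$.

In this section we rescale so that the intensity is $L$. These diameters are then at most $\log L$. Fix $0<t<1-\alpha$ and put
$$m=\Big\lfloor\frac{tL}{2(d-1)}\Big\rfloor,\qquad \varepsilon=L^{-2}(\log L)^{-3}.$$
For $1\le i\le m$ we ask for one site $x_i$ within $\varepsilon$ of an *ideal point* $\Gamma(s_i)$, for some $s_i\in[1+\frac{2i-1}{2m},1+\frac im]$. The $s_i$ are then at least $1/L$ apart. We use three patterns:

- *Pattern 1* ($d=2$): $\Gamma(s)=(s,0)$, with two more sites $y_\pm$ within $\varepsilon$ of the ideal points $(0,\pm1)$.
- *Pattern 2* ($d=3$): $\Gamma(s)=(s,s^2,s^3)$.
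- *Pattern 3* ($d=3$): $\Gamma(s)=(s,0,1)$ for odd $i$ and $\Gamma(s)=(0,s,-1)$ for even $i$.

Patterns 2 and 3 perturb classical examples of Delaunay triangulations of quadratic size, see [10].

We also ask that a large fixed cube $[-C_1,C_1]^d$ contain no other site. The regions allowed for the $x_i$ are disjoint and have volume at least $c\,\varepsilon^{d-1}/m$, with $c>0$ constant. Each pattern therefore has probability at least
$$e^{-O(L)}\varepsilon^{(d-1)m+4}=n^{-t+o(1)}.$$
We can place $n^{1-o(1)}$ translates of the cube in $\frac12Q_n$, at mutual distances larger than $\log L$. By independence, with probability $1-O(1/n)$ at least $j$ of them carry the pattern. On $\mathcal E_n$ no edge joins two copies. By interlacing, it is enough to bound the extreme eigenvalues of one copy.

**Edges that are present.** Let $f(p)$ be $|p|^2$ plus an affine function with bounded coefficients. Suppose that $f$ vanishes at two ideal points and is at least $\omega=(2L\log L)^{-2}$ at the others. Since $\varepsilon=o(\omega)$, the ball $\{f\le\omega/2\}$ contains the two corresponding sites and no other, provided $C_1$ is large.

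In Pattern 1, the function $(p_1-s_i)^2+p_2^2\mp(1+s_i^2)p_2$ shows that $x_i\sim y_\pm$ for all $i$.

In Pattern 2, let $e_1,e_2$ be the first two elementary symmetric functions of $(s_i,s_i,s_l,s_l)$. The polynomial
$$(s-s_i)^2(s-s_l)^2\,(s^2+e_1s+1+e_1^2-e_2)$$
equals $s^6+s^4$ plus a cubic, so it has the form $f(\Gamma(s))$. Its last factor is at least 1 on $[1,2]$. Hence $x_i\sim x_l$ whenever $|s_i-s_l|\ge1/\log L$.

In Pattern 3, for $i$ odd and $l$ even, the function
$$(p_1-s_i)^2+(p_2-s_l)^2+p_3^2-1-\tfrac12s_l^2(1+p_3)-\tfrac12s_i^2(1-p_3)$$
equals $(s-s_i)^2$ on the first line and $(s-s_l)^2$ on the second. Hence $x_i\sim x_l$.

**Edges that are absent.** In Patterns 1 and 3, let $x_i,x_h,x_l$ lie in this order along the same line. Suppose that a ball $\{f\le0\}$ of diameter at most $\log L$ contains $x_i$ and $x_l$, where $f$ is $|p|^2$ plus an affine function. Then $f$ is $O(\log L)$-Lipschitz on the cube and is a monic quadratic along the line. So
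$$f(x_h)\le O(\varepsilon\log L)-(s_h-s_i)(s_l-s_h)<0 .$$
On $\mathcal E_n$, only consecutive sites of a line can therefore be neighbours.

**Conclusion.** Pattern 1 induces $K_{2,m}$ plus a graph of maximal degree at most 2, so its extreme eigenvalues are $\pm\sqrt{2m}+O(1)\sim\pm\sqrt{tL}$. Pattern 2 has minimal degree $(1-o(1))m$, hence an eigenvalue equivalent to $tL/4$. Pattern 3 induces $K_{\lceil m/2\rceil,\lfloor m/2\rfloor}$ plus a graph of maximal degree at most 2, hence has an eigenvalue $-m/2+O(1)\sim-tL/8$.

In Pattern 1, the bisectors of $x_1$ with $y_+$, $y_-$ and $x_2$ bound a triangle converging to the one with vertices $(0,0)$ and $(1,\pm1)$. It contains the Voronoi cell of $x_1$, so all neighbours of $x_1$ lie in the cube. Thus $\{y_+,y_-\}\subset\mathscr N(x_1)\subset\{y_+,y_-,x_2\}$, and $R_n\ge2(m-1)/3\sim tL/3$. Letting $t\uparrow1-\alpha$, with $\alpha=0$ for $R_n$, gives all the lower bounds.

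*Proof of Proposition 3.* On $\mathcal E_n$, a site of $\frac12Q_n$ has the same neighbours in the Delaunay graphs of $\eta$ and of $V_n$. The construction fails with probability $O(1/n)$, whereas $P(|V_n|=n)$ has order $n^{-1/2}$. We may therefore condition on $|V_n|=n$. ∎

## 4. Discussion and conclusion

The ends of the spectrum of a random triangulation are attained by sites aligned along curves. In the plane one such configuration gives both extreme eigenvalues and the ratio of [1]. In dimension three the two ends are attained by different configurations, and the CAR range is asymmetric by a factor two.

The results are asymptotic and should not be used as numerical approximations. For $n=10^6$, the simulations in [3] give maximal degrees of 15 or 16, while $L/2\approx2.6$.

The upper bounds concern a window in a larger population of sites. A triangulation built from the sample alone has long edges along the boundary, and we do not determine their effect. The constants for $d\ge4$ also remain open.

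## Supplementary material: upper bounds

We write $a\lesssim a'$ if $a\le L^{o(1)}a'$, uniformly over the points concerned, and $a\approx a'$ if also $a'\lesssim a$. An integer $k>1000$ is fixed until the end of S.5, and $n$ is large. Deterministic statements are proved for arbitrary sequences of configurations, along any subsequence of $n$, and so hold uniformly.

We use two standard tools. The first is the multivariate Mecke formula [11, Theorem 4.4]. The second is a sublevel estimate [12]: if a polynomial $P$ of degree at most $q$ has coefficient vector of norm 1, then
$$\operatorname{vol}\{x\in[0,1]^N:|P(x)|\le\tau\}\le C_{N,q}\,\tau^{1/q}.\tag{2}$$

### S.1. Blocks and costs

Let $J=\lceil\log L\rceil$. A *block* is a cube of side $Jr$, with corners in $r\mathbb Z^d$, that meets $Q_n$. There are at most $n$ blocks, each of volume $v\approx L$, and $v/\log n\to\infty$. By Poisson tail bounds and (1), w.h.p. $\mathcal E_n$ holds, every block has at most $2v$ sites, and these sites have degree at most $2L$.

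We rescale a block to $U=[0,1]^d$. Its sites form a Poisson process $S$ of intensity $v$, with adjacency matrix $B_S$.

A *sphere function* is a nonzero linear form in $\hat x=(1,x,|x|^2)$. For each edge $xy$, fix a sphere function $f_{xy}$ of norm 1 that vanishes at $x$ and $y$ and is positive on the rest of $S$. A *cell* is a subset of $U$ defined by at most eleven inequalities $f\ge0$, with $f$ a sphere function.

Replace each unit-norm $f$ by the nearest $f'$ in an $L^{-21}$-net of the unit sphere, and replace $f\ge0$ by $f'\ge-4L^{-21}$. Since $|\hat x|<4$, (2) shows that every cell is contained in a member of a fixed family $\mathcal C$ whose volume is larger by at most $L^{-10}$. This family has $O(L^{924})$ members.

The *cost* $c(Z)$ of a set $Z$ of $k$ points is the largest $c\in\{1,1+\frac1k,\dots,8\}$ such that $Z$ lies in a member of $\mathcal C$ of volume at most $2L^{-1-c}$. It is 0 if there is no such $c$.

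We give costs to sites greedily. Choose a $k$-subset of the remaining sites with maximal positive cost, give that cost to each of its sites, remove them, and repeat. Sites left at the end get cost 0. Write $c_x$ for the cost of $x$.

Every $k$-subset $Z$ contains a site with $c_x\ge c(Z)$: if $c(Z)>0$, take the first of its sites to be removed. Consequently, for fixed $a\ge2$,
$$k\text{ sites in a cell of volume}\lesssim L^{-1-a}\ \Longrightarrow\ \text{one of them has }c_x\ge\min(a,8)-2/k.\tag{3}$$

**Lemma 4.** *For fixed $t>0$, $\ P\big(\sum_{x\in S}c_x>tL\big)\le n^{-(1-1000/k)t+o(1)}$.*

*Proof.* The expected number of $k$-subsets of cost $c\ge1$ is at most $|\mathcal C|(2vL^{-1-c})^k\le L^{925-kc}$. Give such a subset the weight $L^{(k-1000)c}$. The expected total weight is at most 1.

By the Mecke formula, the sum over all families of disjoint such subsets of the product of their weights has expectation at most $\sum_q1/q!<3$. The greedy family contributes $L^{(1-1000/k)\sum c_x}$. Markov's inequality concludes. ∎

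### S.2. Convex chains

**Lemma 5.** *Consider $\gtrsim L$ points of $[0,1]^2$, with distinct abscissae, forming the graph of a convex polygonal function. There are $k$ consecutive points whose horizontal range $\tau$ and maximal vertical distance $\delta$ to their chord satisfy $\tau\delta\lesssim L^{-3}$ and $\tau\delta^2\lesssim L^{-5}$.*

*Proof.* If the first or the last $k$ points have range at most $L^{-5}$, take them, since $\delta\le1$. Otherwise, by convexity, all slopes between these two groups lie in $[-L^5,L^5]$.

Split the slopes into $O(\log L)$ classes: $[-1,1]$, for which we set $\mu=1$, and $\pm(\mu,2\mu]$ for $\mu=1,2,4,\dots$. One class contains $\gtrsim L$ segments, which are consecutive. Their total width is at most $1/\mu$, and the slope increases by at most $2\mu$ along them.

Cut them into $\gtrsim L$ runs of $k-1$ segments. Some run has width $\tau\lesssim1/(\mu L)$ and slope increase $\lesssim\mu/L$. For this run $\delta\lesssim L^{-2}$. ∎

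### S.3. Planar case

Assume $|S|\le2v$, and let $T=\{x\in S:c_x\ge2-2/k\}$.

**Lemma 6.** *There is $\gamma=\gamma(k)\in(0,1)$ such that every $y\in S$ has at most $L^{1-\gamma}$ neighbours in $S\setminus T$.*

*Proof.* Otherwise, along a subsequence, some $y$ has $\gtrsim L$ such neighbours. By (3), it is enough to place $k$ of them in a cell of area $\lesssim L^{-3}$. This is immediate if $k$ of them are within $L^{-2}$ of $y$. If not, $\gtrsim L$ of them lie in an annulus $\rho\le|x-y|\le2\rho$, with $\rho\le2$.

The inversion $\Phi(x)=\rho(x-y)/|x-y|^2$ sends these sites into the unit disc, and sends empty discs through $y$ to empty half-planes. The images are therefore in convex position. Lemma 5, applied to their upper or lower chain in a generic direction, places $k$ of them in a parallelogram of area $\lesssim L^{-3}$.

The preimage of this parallelogram in $U\cap\{|x-y|\le2\rho\}$ is a cell, on which the Jacobian of $\Phi^{-1}$ is at most 64. ∎

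We now split the edges as in [7]. Let $H$ be the set of sites with more than $L^{1-\gamma}$ neighbours in $T$. By planarity, $|H|\le12vL^{\gamma-1}=o(L)$.

The edges not contained in $T\cup H$ form a planar graph of maximal degree at most $2L^{1-\gamma}$. Orienting it with outdegrees at most 5 bounds its spectral radius by $2\sqrt{10L^{1-\gamma}}$. A planar graph on $N\ge3$ vertices has spectral radius at most $2+\sqrt{2N-6}$ [13], and we apply this to $T\cup H$. If $\sum c_x\le tL$, then $|T|\le tL/(2-2/k)$, and
$$\|B_S\|\le\sqrt{tL/(1-1/k)}+o(\sqrt L).\tag{4}$$

Next let $x$ be a site of degree $N$ such that all sites within graph distance two of $x$ lie in $S$. Almost surely $N\ge3$. Count the pairs $y\sim z$ with $y\in\mathscr N(x)$. Lemma 6 bounds those with $z\notin T$ by $NL^{1-\gamma}$. Planarity bounds those with $z\in\mathscr N(x)$ by $6N$. The others are edges of a bipartite planar graph, so there are at most $2(N+|T|)$. If $\sum c_x\le tL$, this gives
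$$\frac1N\sum_{y\sim x}|\mathscr N(y)|\le\frac23|T|+o(L)\le\frac{tL}{3(1-1/k)}+o(L).\tag{5}$$

### S.4. Three-dimensional case

Let $A=5(k+6)$. Call five points *flat* if $|\det(\hat x_1,\dots,\hat x_5)|\le L^{-A}$. This determinant has degree 5, so by (2) the expected number of flat subsets of $S$ is at most $L^{-k}$. By the Mecke formula, the probability of finding $2L/k$ or more disjoint flat subsets is at most $L^{-2L}=n^{-2+o(1)}$.

Hence w.h.p. every block has a set $F$ of at most $10L/k$ sites such that $S_0=S\setminus F$ contains no flat subset. We assume this, together with $5\le|S_0|\le2v$. Since $|\hat x|<4$, it follows that:

- (a) distinct points of $S_0$ are at distance at least $L^{-A-1}$;
- (b) a sphere function of norm 1 has absolute value less than $L^{-A-1}$ at no more than four points of $S_0$.

Our aim is Proposition 9, which says that almost every edge satisfies $c_xc_y\ge16$, up to a small error. The first step shows that the common neighbours of three suitable sites lie along a curve. Put
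$$\Omega(\rho',\rho)=\rho'^3L^{-3}\min\Big(1,\frac{L^{-2}}{\rho\rho'}\Big),$$
which increases with $\rho'$.

**Lemma 7.** *Let $X\subset S_0$ have $\gtrsim L$ points and diameter $\rho'$. Let $y_1,y_2,y_3\in S_0\setminus X$ have mutual distances $\approx\rho$, and distances $\approx D$ to all points of $X$. Suppose that for each $x\in X$ there are three sphere functions $f_1,f_2,f_3$, nonnegative on $X$ and zero at $x$, such that $M_x=(f_i(y_l))_{i,l}$ satisfies $\|M_x\|,\|M_x^{-1}\|\lesssim1$. Then $k$ points of $X$ lie in a cell of volume $\lesssim\Omega(\rho',\rho)$.*

*Proof.* *Step 1: inversion.* We have $\rho,\rho'\lesssim D\lesssim1$. So $\Lambda=D^2/(\rho\rho')$ satisfies $1\lesssim\Lambda\lesssim1/(\rho\rho')$, and it is at most a fixed power of $L$ by (a). Let
$$\Phi(p)=\frac{D^2}{\rho'}\,\frac{p-y_1}{|p-y_1|^2},\qquad\text{so that}\qquad|\Phi(p)-\Phi(p')|=\frac{D^2}{\rho'}\,\frac{|p-p'|}{|p-y_1|\,|p'-y_1|}.$$
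Then $\Phi(X)$ has diameter $\lesssim1$. The points $\Phi(y_2)$ and $\Phi(y_3)$ are at distance $\approx\Lambda$ from it and from each other.

On a ball around $y_1$ of radius $\approx D$ containing $X$, the Jacobian of $\Phi^{-1}$ is $\lesssim\rho'^3$. Half-spaces pull back to sets $\{f\ge0\}$ with $f$ a sphere function. It is therefore enough to place $k$ points of $\Phi(X)$ in a polytope with at most ten facets and volume $\lesssim\min(L^{-3},\Lambda L^{-5})$.

*Step 2: coordinates.* Take orthonormal coordinates $(z,w_1,w_2)$ whose $z$-axis passes through $\Phi(y_2)$ and $\Phi(y_3)$, with $|z|\le z_0\lesssim1$ on $\Phi(X)$. Then $|w|\lesssim\Lambda$ on $\Phi(X)$. Moreover $\Phi(y_l)=(\Lambda\zeta_l,0,0)$ for $l=2,3$, with $|\zeta_l|\lesssim1$ and $|\zeta_2-\zeta_3|\approx1$.

If $k$ points have $|w|\le L^{-3}$, a box of volume $\lesssim L^{-6}$ suffices. Otherwise, after a rotation about the axis, we keep $\gtrsim L$ points with $\ell\le w_1\le2\ell$ and $|w_2|\le w_1$, for some $\ell\lesssim\Lambda$. Define
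$$s=\frac{w_2}{w_1},\qquad \xi=\frac{\ell}{w_1}\Big(1,\ \frac z\Lambda,\ \frac{z^2+|w|^2}{\Lambda^2}\Big),\qquad \epsilon=\min(1,1/\ell).$$
Over these points $w$ varies by $\lesssim\ell\epsilon$. The vector in parentheses has norm $\lesssim1$ and varies by $\lesssim1/\Lambda\lesssim\epsilon$. Hence $s$ and $\xi$ vary by $\lesssim\epsilon$.

The values of $s$ are distinct. Otherwise two points of $X$ would lie on a sphere or plane with $y_1,y_2,y_3$, and the five would be flat.

*Step 3: convexity.* For a sphere function $f$, in the coordinates of $\Phi(p)$,
$$\frac{\rho^2f(p)}{|p-y_1|^2}=g_0+g_1\frac z\Lambda+g_2\frac{z^2+|w|^2}{\Lambda^2}+g_3w_1+g_4w_2.\tag{6}$$
Here $g_2=f(y_1)$, and $g_0+g_1\zeta_l+g_2\zeta_l^2=\rho^2f(y_l)/|y_l-y_1|^2$ for $l=2,3$. So the linear map $(f(y_l))_{l\le3}\mapsto(g_0,g_1,g_2)$ and its inverse have norm $\lesssim1$.

Let $G_x$ be the matrix whose rows are the vectors $(g_0,g_1,g_2)$ of the three functions attached to $x$. Then $\|G_x\|,\|G_x^{-1}\|\le\kappa$ for some $\kappa\lesssim1$. Multiplying (6) by $\ell/w_1$, we find vectors $a_x,a_x'$ such that, componentwise,
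$$G_x\xi(x')+a_x+a_x'\,s(x')\ge0$$
for all retained $x'$, with equality at $x'=x$.

Suppose $s(x)=\beta s(x')+(1-\beta)s(x'')$ with $0\le\beta\le1$, and let $\mathbf q=\beta\xi(x')+(1-\beta)\xi(x'')-\xi(x)$. Then $G_x\mathbf q\ge0$. If $\phi_x$ is the sum of the rows of $G_x$, we get
$$\langle\phi_x,\mathbf q\rangle=\|G_x\mathbf q\|_1\ge|\mathbf q|/\kappa.$$
The vectors $\phi_x$ are covered by $O(\kappa^6)$ balls of radius $1/(2\kappa)$. We keep $\gtrsim L$ points for which $\phi_x$ lies in a single ball, with centre $\phi$. For all triples of these points,
$$\langle\phi,\mathbf q\rangle\ge|\mathbf q|/(2\kappa).\tag{7}$$

*Step 4: volume.* By (7), the points $(s,\langle\phi,\xi\rangle)$ form a convex chain, and it lies in a square of side $\approx\epsilon$. Rescale this square and apply Lemma 5. Using (7) again, we obtain $k$ points satisfying
$$s\in I,\qquad|\xi-\chi(s)|\le\delta',$$
where $I$ is an interval, $\chi$ is affine, $|I|\lesssim\epsilon\tau$ and $\delta'\lesssim\epsilon\delta$.

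These points lie in the set defined by $\ell\le w_1\le2\ell$, $|z|\le z_0$, $s\in I$, and $|\xi_i-\chi_i(s)|\le\delta'$ for $i=1,2$. After clearing the denominator $w_1$, these are ten linear inequalities.

The volume element is $w_1\,ds\,dw_1\,dz$. Given $s$, the variable $w_1$ ranges over a length at most $8\ell\delta'$. Given $s$ and $w_1$, the variable $z$ ranges over a length at most $\min(2z_0,4\Lambda\delta')$. Since $\epsilon\le1$ and $\ell\epsilon\le1$, the volume is
$$\lesssim\tau\delta\min(1,\Lambda\delta)\lesssim\min(L^{-3},\Lambda L^{-5}).\qquad∎$$

Call a pair $(X,Y)$ of subsets of $S_0$ *dense* if there are $\gtrsim L^2$ pairs $x\sim y$ in $X\times Y$.

**Lemma 8.** *If $(X,Y)$ is dense, there is $\rho$ such that:*

1. *$k$ points of $X$ lie in a cell of volume $\lesssim\Omega(\operatorname{diam}X,\rho)$;*
2. *$(X,Y')$ is dense for some $Y'\subset Y$ of diameter $\lesssim\rho$.*

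*Proof.* By (a), we can keep $\gtrsim L^2$ pairs whose lengths lie in one interval $[D,2D]$. Since $|S_0|\lesssim L$, there are $\gtrsim L$ sites $x\in X$ with $N\gtrsim L$ retained neighbours each.

Fix such an $x$, order its retained neighbours, and let $h>1$. Colour a pair $y<y'$ black if $f_{xy}(y')$ or $f_{xy'}(y)$ is less than $L^{-A-1}$. By (b) there are at most $2N$ black pairs. Colour every other pair by the integer parts of the base-$h$ logarithms of
$$f_{xy}(y'),\qquad f_{xy'}(y),\qquad|y-y'|.$$
Let $\log L/\log h$ tend to infinity slowly. Then $h\approx1$, and the Ramsey number $q$ for a monochromatic triangle with these colours is at most $\log L$. Averaging over $q$-subsets gives at least $\binom N3/\binom q3$ monochromatic triangles. At most $2N^2$ are black, so $\gtrsim L^3$ are not.

For such a triangle $y_1<y_2<y_3$, the matrix $(a_{il})=(f_{xy_i}(y_l))$ has zero diagonal. For some $\mu,\nu>0$, its upper entries lie in $[\mu,h\mu)$ and its lower entries in $[\nu,h\nu)$. The zero diagonal prevents any cancellation in the determinant:
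$$\det(a_{il})=a_{12}a_{23}a_{31}+a_{13}a_{21}a_{32}\ge\mu\nu(\mu+\nu).$$
The row sums are at most $2h\mu$, $h(\mu+\nu)$ and $2h\nu$. Dividing each $f_{xy_i}$ by its row sum gives a stochastic matrix $M_x$ with determinant at least $1/(4h^3)$. Hence $\|M_x\|,\|M_x^{-1}\|\lesssim1$.

By the pigeonhole principle, there is $\rho$ such that $\gtrsim L^4$ of these quadruples $(x,y_1,y_2,y_3)$ have all distances $|y_i-y_l|$, $i\ne l$, in $[\rho,h\rho)$. Some triple occurs with $\gtrsim L$ sites $x$, and Lemma 7 gives the first claim.

Some $y_1$ occurs in $\gtrsim L^3$ quadruples, hence with $\gtrsim L^2$ pairs $(x,y_2)$. This gives the second claim with $Y'=\{y\in Y:|y-y_1|\le h\rho\}$. ∎

**Proposition 9.** *The number of edges $xy$ in $S_0$ with $\sqrt{c_xc_y}<4-8/k$ is $o(L^2)$.*

*Proof.* Suppose not. Costs take finitely many values. So along a subsequence there are fixed $c,c'$ with $\sqrt{cc'}<4-8/k$ whose level sets in $S_0$ form a dense pair.

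Consider all dense pairs $(X,Y)$ of subsets of these two level sets, along all further subsequences, for which
$$\operatorname{diam}X\approx L^{-u},\qquad\operatorname{diam}Y\approx L^{-u'}$$
with constants $u,u'$. By (a), these exponents lie in $[0,A+1]$. Choose a pair for which $\bar u=u+u'$ is within $1/k$ of its supremum.

Apply Lemma 8. By its second claim and our choice, $\rho\gtrsim L^{-u'-1/k}$ along a subsequence. Its first claim then gives a cell of volume $\lesssim L^{-1-a}$ containing $k$ points of $X$, where $a=3u+\max(2,4-\bar u-1/k)$. Put $g=\max(2,4-\bar u)$. By (3), and by the same argument with $X$ and $Y$ exchanged,
$$c\ge p-3/k,\qquad c'\ge p'-3/k,\qquad\text{where } p=\min(8,3u+g),\quad p'=\min(8,3u'+g).$$

Both $p$ and $p'$ are at least 2, so $pp'\ge16$ if either equals 8. Otherwise
$$pp'\ge g(g+3\bar u)=\begin{cases}16+2\bar u(2-\bar u)&\text{if }\bar u\le2,\\ 4+6\bar u&\text{if }\bar u\ge2,\end{cases}$$
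which is again at least 16. Hence $\sqrt{cc'}\ge(1-\frac3{2k})\sqrt{pp'}\ge4-6/k$, a contradiction. ∎

Delete the edges counted in Proposition 9, and the at most $20L^2/k$ edges meeting $F$. By the Frobenius norm, this changes $B_S$ by at most $7L/\sqrt k$ in operator norm. The remaining matrix $B'$ satisfies
$$0\le B'_{xy}\le\frac{\sqrt{c_xc_y}}{4-8/k}.$$

For a unit vector $\varphi$, let $P_+$ and $P_-$ be the sums of $\sqrt{c_x}\,|\varphi_x|$ over its positive and negative entries. Then
$$-2P_+P_-\le(4-8/k)\,\langle\varphi,B'\varphi\rangle\le(P_++P_-)^2,\qquad 4P_+P_-\le(P_++P_-)^2\le\sum_xc_x .$$
So if $\sum c_x\le tL$, the spectrum of $B_S$ lies in
$$\Big[-\frac{tL}{8-16/k}-\frac{7L}{\sqrt k},\ \ \frac{tL}{4-8/k}+\frac{7L}{\sqrt k}\Big].\tag{8}$$

### S.5. From blocks to the window

Fix $t>1-\alpha$, and take $k$ so large that $(1-1000/k)t>1-\alpha$. Call a block *bad* if its total cost exceeds $tL$. By Lemma 4, the expected number of bad blocks is $o(j/v)$. So w.h.p. fewer than $j$ sites lie in bad blocks.

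Delete these sites from $B_n$ to obtain $B^*$. By interlacing, $\lambda_j^+$ and $\lambda_j^-$ lie between the extreme eigenvalues of $B^*$.

There are $J^d$ partitions of space into translates of a block with corners in $r\mathbb Z^d$. For each one, remove from $B^*$ the edges that it cuts. The result is a direct sum of principal submatrices of matrices $B_S$ from blocks that are not bad. It therefore obeys (4) if $d=2$ and (8) if $d=3$, and so does the average $\bar B$ over all partitions.

An edge is shorter than $r$, so it is cut by at most a fraction $d/J$ of the partitions. Thus $0\le B^*-\bar B\le(d/J)B^*$ entrywise, and
$$\|B^*-\bar B\|\le\frac dJ\,\|B^*\|\le\frac{d}{J-d}\,\|\bar B\|=o(\|\bar B\|).$$
Letting $k\to\infty$ and then $t\downarrow1-\alpha$ proves the upper bounds on $\lambda_j^+$ and $-\lambda_j^-$.

Finally take $d=2$ and $\alpha=0$, so that w.h.p. no block is bad. For each $x\in V_n$, the sites within graph distance two of $x$ lie in a common block. Then (5), with the same limits, gives $R_n\le(1/3+o(1))L$ w.h.p. Together with section 3, this proves Theorems 1 and 2. ∎

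## References

[1] R. Gonella, M. Bourel, L. Bel, Facing spatial massive data in science and society: Variable selection for spatial models, Spatial Statistics 50 (2022).

[2] M. Bern, D. Eppstein, F. Yao, The expected extremes in a Delaunay triangulation, International Journal of Computational Geometry and Applications 1 (1991) 79–91.

[3] G. Bonnet, N. Chenavier, The maximal degree in a Poisson–Delaunay graph, Bernoulli 26 (2) (2020) 948–979. Numbering as in arXiv:1804.01416.

[4] Z. Dvořák, B. Mohar, Spectral radius of finite and infinite planar graphs and of graphs of bounded genus, Journal of Combinatorial Theory, Series B 100 (2010) 729–739.

[5] I. Rivin, Spectral Experiments+, arXiv:1410.6771 (2014).

[6] D. A. Griffith, On the eigenvalue distribution of adjacency matrices for connected planar graphs, Quaestiones Geographicae 34 (4) (2015) 39–60.

[7] M. Krivelevich, B. Sudakov, The largest eigenvalue of sparse random graphs, Combinatorics, Probability and Computing 12 (2003) 61–72.

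[8] B. N. Boots, G. F. Royle, A conjecture on the maximum value of the principal eigenvalue of a planar graph, Geographical Analysis 23 (1991) 276–282.

[9] M. Tait, J. Tobin, Three conjectures in extremal spectral graph theory, Journal of Combinatorial Theory, Series B 126 (2017) 137–161.

[10] J. Erickson, Nice point sets can have nasty Delaunay triangulations, Discrete and Computational Geometry 30 (2003) 109–132.

[11] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[12] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters 8 (2001) 233–248.

[13] M. N. Ellingham, X. Zha, The spectral radius of graphs on surfaces, Journal of Combinatorial Theory, Series B 78 (2000) 45–56.
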